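# Closing the Duality Gap in Semidefinite Pricing of J EV Chargers Takes Level J−2 in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhou, Taylor and Alizadeh (2026) price access to electric vehicle (EV) chargers with the copositive dual of a mixed-integer program. To handle large stations, they freeze the power schedule and replace the copositive cone by level 0 of Parrilo's semidefinite hierarchy. We determine how far this approximation can be improved, working with the standard dual in which the normalization constraint has a multiplier. For $J\ge2$ chargers, level $J-2$ has no duality gap after an explicit rescaling of the variables, whatever the number of vehicles and time slots. This level is optimal. For every $J\ge3$ we construct an instance, of size $2^{O(J^2)}$, on which level $J-3$ has a gap under every rescaling. Its chargers have constant and arbitrarily close ratings, although level 0 has no gap when the chargers are identical. With time-varying capacities, instances of polynomial size retain a constant relative gap through $\Omega(J)$ levels. These bounds hold both with and without freezing the power schedule.

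**Keywords:** electric vehicle charging, copositive programming, semidefinite hierarchy, duality gap

## 1. Introduction

Assigning vehicles to chargers is a discrete problem, so its linear relaxation can have a duality gap. Jiang et al. (2026) therefore take prices from the copositive program (COP) dual to the reformulation of Burer (2009). They state their individual rationality guarantee under the hypothesis of strong duality. Their scalable mechanism, CMP-RS, fixes the power schedule at its optimal value and requires the dual matrix to be a sum of a positive semidefinite and a nonnegative matrix. That cone is level 0 of the hierarchy of Parrilo (2000). The natural way to recover strong duality is to move to a higher level.

In this paper, we find the level that is needed. We include the dual multiplier of the normalization constraint, which Jiang et al. omit. Without it, the dual of the frozen problem has the value of a linear program at every level (Proposition 1). Our lower bounds hold with or without this multiplier, and our upper bounds use it.

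- With explicitly rescaled variables, every level $r\ge J-2$ closes the gap. Level 0 closes it when the chargers are identical (Theorem 1).
- For every $J\ge3$, level $J-3$ can fail under all rescalings, even with a flat energy price and constant, nearly equal ratings. The instances have size $2^{O(J^2)}$ (Theorem 2).
- With time-varying capacities, a constant relative gap can survive $\Omega(J)$ levels on instances of polynomial size (Theorem 3).

In particular, the cone used by CMP-RS closes the gap on all stations with $J$ chargers if and only if $J\le2$. Our results concern the duality gap. We make no claim that dual optima are attained, or about the resulting payments.

**Related Work:** Two bodies of work are closest to ours.

**Copositive duality and its approximations:** Copositive pricing originates with Guo et al. (2021). Recent work studies semidefinite prices (Guo et al., 2026) and the relation to convex hull prices (Ghosh et al., 2026). The exact copositive dual has no gap when the feasible region is bounded (Brown et al., 2022; Cifuentes et al., 2023).

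Finite levels have been studied mainly for the stability number $\alpha$ of a graph. Baek and Vargas (2026) prove the conjecture of de Klerk and Pasechnik (2002) that level $\alpha-1$ is exact. Vargas et al. (2025) show that a related, weaker hierarchy can need that many levels. Those results concern a different program. Moreover, the analogue of $\alpha$ here is the number of vehicles that can be served, which is unbounded even for one charger. Grigoriev (2001) and Schoenebeck (2008) give linear degree lower bounds for parity equations, and Lauria and Nordström (2015) transfer such bounds to clique formulas. We use the parity bound for Theorem 3. Reductions of this kind lose constant factors in the degree, so Theorem 2 needs a different argument.

**Interval scheduling and finite geometry:** Arkin and Silverberg (1987) solve interval scheduling in polynomial time on identical machines, and on any fixed number of machines with eligibility constraints. Theorem 1 is a dual counterpart of these facts. It uses the standard gluing of local distributions (Wainwright and Jordan, 2004). Hermelin et al. (2022) encode a $k$-clique problem with $\binom k2+1$ machines. Our encoding uses exactly $k$ chargers and survives the freezing of power.

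We apply it to the clique-free orthogonality graphs of Bishnoi et al. (2020), which refine a construction of Alon and Krivelevich (1997). The graphs and their eigenvalue estimate are due to those authors. Our positivity proof adapts the approximately orthogonal decompositions used for high-dimensional expanders (Dikstein et al., 2018; Gur et al., 2022).

Section 2 defines the charging problem and the hierarchy. Section 3 builds the main example. Section 4 proves the three theorems, and Section 5 concludes. Supporting proofs are in the appendices.

## Notation

| Symbol | Meaning |
|---|---|
| $I,\ J,\ T$ | Numbers of vehicles $i$, chargers $j$ and slots $t$ |
| $v_i>0,\ e_i>0$ | Valuation and energy request of vehicle $i$ |
| $W_i$ | Interval of slots during which vehicle $i$ is parked |
| $Q_t$ | Set of vehicles with $t\in W_i$ |
| $G_j(t)\ge0,\ \pi(t)\ge0$ | Charger capacity and energy price |
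| $x_{ij},\ p_j(t)$ | Assignment and power variables |
| $\phi,\psi,\zeta,\xi$ | Slack variables |

We write $z^\beta$ for a monomial of degree $|\beta|$, and $[n]$ for $\{1,\dots,n\}$.

## 2. Problem Formulation

### 2.1. Full and Reduced Problems

Let $z=(x,p,\phi,\psi,\zeta,\xi)$. The *full problem* of Jiang et al. maximizes the welfare
$$w(z)=\sum_{i,j}v_ix_{ij}-\sum_{j,t}\pi(t)p_j(t)$$
over $z\ge0$ with $x$ binary, subject to
$$e_ix_{ij}+\phi_{ij}-\sum_{t\in W_i}p_j(t)=0\qquad\forall i,j,\tag{1a}$$
$$\sum_{i\in Q_t}x_{ij}+\psi_{jt}=1\qquad\forall j,t,\tag{1b}$$
$$p_j(t)+\zeta_{jt}=G_j(t)\qquad\forall j,t,\tag{1c}$$
$$\sum_jx_{ij}+\xi_i=1\qquad\forall i.\tag{1d}$$

Let $z^*$ be an optimal schedule and OPT its welfare. The *reduced problem* replaces $p$ by the constant $p^*$ and deletes $\zeta$ and (1c). Its optimal value is also OPT. We put $P_{ij}=\sum_{t\in W_i}p_j^*(t)$.

In either problem, write the equations as $a_k^\top z=b_k$ and the objective as $w(z)=c_0+c^\top z$. Unless one problem is named, every statement below applies to both.

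### 2.2. The COP and Its Hierarchy

Multipliers $(\gamma,\lambda,\Lambda,\delta)$ determine a quadratic form and an objective value:
$$\omega(z_0,z)=\gamma z_0^2-z_0c^\top z+\sum_k\big(\lambda_kz_0a_k^\top z+\Lambda_k(a_k^\top z)^2\big)+\sum_{i,j}\delta_{ij}x_{ij}(z_0-x_{ij}),$$
$$D=c_0+\gamma+\sum_k(b_k\lambda_k+b_k^2\Lambda_k).$$
The COP minimizes $D$ subject to the matrix $\Omega$ of $\omega$ being copositive. Expanding gives
$$\omega(1,z)=D-w(z)+\sum_k(a_k^\top z-b_k)\big(\lambda_k+\Lambda_k(a_k^\top z+b_k)\big)+\sum_{i,j}\delta_{ij}x_{ij}(1-x_{ij}).\tag{2}$$
In particular, every feasible point has $D-\mathrm{OPT}=\omega(1,z^*)\ge0$.

**Definition 1 (Level $r$).** Let $\mathcal P_m$ be the cone generated by the degree-$m$ forms in $(z_0,z)$ that are a monomial times a square. Let $s$ be a linear form in $(z_0,z)$ whose coefficients, called *weights*, are all positive. For $r\ge0$, define
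$$D_r=\inf\{D:\ s^r\omega\in\mathcal P_{r+2}\}.$$

We always have $D_r\ge\mathrm{OPT}$. Equal weights give Parrilo's cones (Peña et al., 2007). Other weights amount to changing the units of the variables, which can matter for $r\ge1$ (Dickinson et al., 2013). Level 0 does not depend on the weights and is the cone of CMP-RS.

Our upper bound uses the *balanced weights*
$$s=\frac{z_0+\sum_k\rho_ka_k^\top z}{1+\sum_k\rho_kb_k},$$
where $\rho_k=I+1$ for the rows (1c) and $\rho_k=1$ otherwise. These weights are positive, and $s-z_0$ is a linear combination of the forms $a_k^\top z-b_kz_0$.

The dual printed by Jiang et al. has $\gamma=0$. This restriction can only raise $D_r$. For the reduced problem, it also makes the choice of cone irrelevant, which is why we leave $\gamma$ free.

**Proposition 1.** *Fix $\gamma=0$ in the reduced problem. Then the COP and every level of the hierarchy have the value of the linear program*
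$$\max\Big\{w:\ x\ge0,\ \ e_i^2x_{ij}\le P_{ij}^2,\ \ \sum_{i\in Q_t}x_{ij}\le1,\ \ \sum_jx_{ij}\le1\Big\}.$$

The proof is in Appendix B.

### 2.3. Pseudo-Schedules

**Definition 2.** A *pseudo-schedule of degree $m$* is a linear functional $\tilde{\mathbb E}$ on polynomials in $z$ of degree at most $m$. It satisfies $\tilde{\mathbb E}[1]=1$ and
$$\tilde{\mathbb E}[z^\beta f^2]\ge0,\qquad \tilde{\mathbb E}[(a_k^\top z-b_k)f]=0,\qquad \tilde{\mathbb E}[x_{ij}(1-x_{ij})f]=0,$$
whenever the product inside has degree at most $m$.

**Lemma 1.**

1. *With balanced weights, some pseudo-schedule of degree $r+2$ satisfies $\tilde{\mathbb E}[w]=D_r$.*
2. *Suppose a pseudo-schedule of degree $r+2$ and a number $\bar w$ satisfy $\tilde{\mathbb E}[(w-\bar w)f]=0$ for all $f$ of degree at most $r$. Then $D_r\ge\bar w$ for all weights.*

All lemmas are proved in Appendix A.

## 3. Our Construction

We ask $J$ chargers to choose pairwise orthogonal unit vectors, in a space where any $J-1$ of them can do so but all $J$ cannot. Throughout this section, fix $J\ge3$ and a prime $q$ with $36^J<q\le2\cdot36^J$.

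### 3.1. Orthonormal Frames

Let $V$ be a vector space of dimension $n\in[J]$ over $\mathbb F_q$, with a nondegenerate symmetric bilinear form. Let $S=\{u\in V:\langle u,u\rangle=1\}$ be its set of *unit vectors*. A *frame on* $A\subsetneq[n]$ is a family $(u_j)_{j\in A}$ of pairwise orthogonal unit vectors.

We use a classical count (Lidl and Niederreiter, 1997, Theorems 6.26 and 6.27). In a nondegenerate space of dimension $m\ge2$, the number of unit vectors depends only on $m$ and the determinant modulo squares. This number is at least
$$(q-1)q^{m-2}.\tag{3}$$

The orthogonal complement of a frame is nondegenerate and has the same determinant class as $V$. Hence all frames of a given size at most $n-2$ have the same number of one-vector extensions, and that number is at least $q-1$. It follows that the uniform distributions $\mu_A$ on frames have consistent marginals. Conditional on part of a uniform frame, the rest is a uniform frame in the orthogonal complement.

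A *label* is a pair $(j,u)\in[n]\times S$. Distinct labels $(j,u)$ and $(j',u')$ are *incompatible* if $j=j'$ or $\langle u,u'\rangle\ne0$. Introduce a variable $y_{j,u}$ for each label, interpreted as the indicator of $u_j=u$.

Define a linear functional $\tilde{\mathbb E}_V$ on polynomials in $y$ of degree at most $n-1$. It sends a monomial to its mean under $\mu_A$, where $A$ is the set of indices $j$ occurring in the monomial. By consistency, $\tilde{\mathbb E}_V$ is a true expectation on any such polynomial that involves at most $n-1$ indices. It therefore annihilates all multiples, within the degree bound, of
$$1-\sum_{u\in S}y_{j,u},\qquad y_a^2-y_a,\qquad y_ay_{a'}\quad(a,a'\text{ incompatible}).\tag{4}$$

An *admissible factor* is a polynomial of one of the forms $1$, $y_a$, $1-y_a$ or $1-y_a-y_{a'}$, with $a,a'$ incompatible.

**Lemma 2.** *Let $g$ be a product of $b$ admissible factors, and let $\deg f\le k$, where $b+2k\le n-1$. Then $\tilde{\mathbb E}_V[gf^2]\ge0$.*

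The factors $1-y_a-y_{a'}$ will represent the slacks $\xi_i$. Each involves two chargers, so $g$ alone may involve all of them. Lemma 2 shows that this costs nothing in degree.

### 3.2. The Charging Instance

Take $V=\mathbb F_q^J$ with Gram matrix $\mathrm{diag}(\nu,1,\dots,1)$, where $\nu$ is a nonsquare. There are no $J$ pairwise orthogonal unit vectors in $V$, since they would form a basis with Gram determinant 1.

Give each charger $j$ an extra label $(j,\star)$. A *conflict* is a pair $\{(j,u),(j',u')\}$ with $j\ne j'$ in which either $u,u'$ are nonorthogonal unit vectors, or exactly one of them is $\star$. The only way to choose one label per charger without a conflict is to choose $\star$ everywhere. Number the conflicts $1,\dots,C$.

**Definition 3 (Frame instance).** Given $\varepsilon>0$, put $\eta=\varepsilon/J$ and $T=2J(C+1)-1$. Charger $j$ has the constant rating $G_j=1+j\eta$. The energy price is the constant $\pi=1/(4T\sum_jG_j)$. There are two kinds of vehicles.

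- Each conflict $h$ has a *shared vehicle* with window $\{2Jh\}$, energy request 1 and nominal value 1.
- For each label $(j,u)$, including $u=\star$, list in increasing order the conflicts containing it, together with $0$ and $C+1$. Each consecutive pair $h<h'$ gives a *private vehicle of class $j$* and *span* $l=h'-h$. Its window is $W=\{2Jh+1,\dots,2Jh'-1\}$, and its nominal value is $(j+1)l-1$. It requests $G_j|W|$ if $u=\star$, and $(G_j-\eta/2)|W|$ otherwise.

Valuations equal nominal values, except that one private vehicle of $(1,\star)$ has its valuation lowered by $1/2$.

The *route* $R(j,u)$ consists of the private vehicles of $(j,u)$ and the shared vehicles of its conflicts. Their windows partition $[T]$, and their nominal values sum to
$$U_j=(j+1)(C+1)-1.$$
Put $U=\sum_jU_j$. Since $|S|\le q^J$, both $I$ and $T$ are $2^{O(J^2)}$.

**Lemma 3.** *The frame instance has a unique optimal schedule, which serves $R(j,\star)$ on charger $j$ for every $j$. Moreover, $P_{ij}\ge e_i$ whenever $i\in R(j,u)$ for some $u\in S$.*

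The second statement says that freezing the power leaves every route available.

## 4. Main Results

### 4.1. Level J−2 Is Sufficient

**Theorem 1.** *With balanced weights, every instance satisfies*
$$\mathrm{OPT}\le D_r\le\max\Big\{1,\frac J{r+2}\Big\}\,\mathrm{OPT}.$$
*Thus $D_r=\mathrm{OPT}$ whenever $r\ge J-2$. If all chargers have the same capacity profile, then $D_0=\mathrm{OPT}$ for every $J$.*

*Proof.* Take the pseudo-schedule of Lemma 1(1), and let $\bar x_{ij}=\tilde{\mathbb E}[x_{ij}]$.

**Power profiles.** For each pair with $\bar x_{ij}>0$, define
$$p^{ij}(t)=\frac{\tilde{\mathbb E}[x_{ij}p_j(t)]}{\bar x_{ij}}\quad(t\in W_i),\qquad n_{ij}=v_i-\sum_{t\in W_i}\pi(t)p^{ij}(t).$$
Pairs with $\bar x_{ij}=0$ are omitted from sums involving these quantities.

Multiplying (1c) and (1a) by $x_{ij}$ shows that $0\le p^{ij}(t)\le G_j(t)$ and $\sum_{t\in W_i}p^{ij}(t)\ge e_i$. Multiplying (1b) by $p_j(t)$ shows that $\sum_{i\in Q_t}\bar x_{ij}p^{ij}(t)\le\tilde{\mathbb E}[p_j(t)]$. The same conclusions hold in the reduced problem, where $p^{ij}=p_j^*$. Since $\pi\ge0$,
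$$D_r=\tilde{\mathbb E}[w]\le\sum_{i,j}\bar x_{ij}n_{ij}.\tag{5}$$

**Local distributions.** Fix a set $K$ of $\min\{J,r+2\}$ chargers. For $Q\subseteq Q_t$, put $X_j(i)=x_{ij}$ for $i\in Q$, and $X_j(0)=1-\sum_{i\in Q}x_{ij}$. For a map $\kappa:K\to Q\cup\{0\}$, let
$$\nu_Q(\kappa)=\tilde{\mathbb E}\Big[\prod_{j\in K}X_j(\kappa(j))\Big].$$
By (1b), we may replace $X_j(0)$ by $\psi_{jt}+\sum_{i\in Q_t\setminus Q}x_{ij}$. So the numbers $\nu_Q(\kappa)$ are nonnegative, and they sum to 1.

For any monomial $g$ of degree at most $r$, equation (1d) gives
$$0=\tilde{\mathbb E}[g\,x_{ij}(1-x_{ij})]=\tilde{\mathbb E}[g\,x_{ij}\xi_i]+\sum_{j'\ne j}\tilde{\mathbb E}[g\,x_{ij}x_{ij'}].$$
Every term on the right is nonnegative and hence zero. Thus $\nu_Q$ never puts a vehicle on two chargers.

If $Q'\subseteq Q$, replacing the vehicles outside $Q'$ by 0 maps $\nu_Q$ to $\nu_{Q'}$. This follows by expanding the product that defines $\nu_{Q'}$.

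**Gluing.** Draw $\kappa_1$ from $\nu_{Q_1}$. Given $\kappa_t$, draw $\kappa_{t+1}$ from $\nu_{Q_{t+1}}$, conditioned on placing the vehicles of $Q_t\cap Q_{t+1}$ exactly as $\kappa_t$ does. By consistency, each $\kappa_t$ has law $\nu_{Q_t}$.

Windows are intervals, so each vehicle either keeps one charger throughout its window or is never served. Giving each served vehicle its profile $p^{ij}$ yields a random feasible schedule of the full problem. Its expected welfare is
$$\sum_{j\in K}\sum_i\bar x_{ij}n_{ij}\le\mathrm{OPT}.$$
Averaging over $K$ and using (5) proves the bound.

**Identical chargers.** Take $r=0$. Put $\bar x_i=\sum_j\bar x_{ij}$, discard the vehicles with $\bar x_i=0$, and let $n_i$ be the largest of the numbers $n_{ij}$. The profile achieving $n_i$ can be used on any charger.

We have $0\le\bar x_i\le1$ and $\sum_{i\in Q_t}\bar x_i\le J$. This interval system is totally unimodular. Hence some set of vehicles has at most $J$ members present in each slot and total net value at least $\sum_i\bar x_in_i$. Assigning them to free chargers in order of arrival serves them all. Now (5) gives $D_0\le\mathrm{OPT}$. ∎

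The last case covers the five-vehicle experiment of Jiang et al., whose three chargers are identical.

### 4.2. Level J−2 Is Necessary

**Theorem 2.** *Let $J\ge3$ and $\varepsilon>0$. There is an instance with $J$ constant ratings in $[1,1+\varepsilon]$, a flat positive energy price, a unique optimal schedule and $I,T\le2^{O(J^2)}$, such that*
$$D_r\ge\mathrm{OPT}+\tfrac12\qquad\text{for all }r\le J-3\text{ and all weights.}$$

*Proof.* Take the frame instance, and put $\bar w=U-\pi\sum_{j,t}p_j^*(t)$. By Lemma 3, $\bar w=\mathrm{OPT}+\frac12$.

A vehicle belongs to at most one route of each charger. Substitute $x_{ij}=y_{j,u}$ if $i\in R(j,u)$ with $u\in S$, and $x_{ij}=0$ otherwise. For the remaining variables, substitute
$$p=p^*,\quad\zeta=G-p^*,\quad\psi=0,\quad\xi_i=1-\sum_jx_{ij},\quad\phi_{ij}=P_{ij}(1-x_{ij})+(P_{ij}-e_i)x_{ij}.$$
All these expressions are affine in $y$. Composing with $\tilde{\mathbb E}_V$ therefore gives a functional $\tilde{\mathbb E}$ on polynomials in $z$ of degree at most $J-1$. We check that it is a pseudo-schedule.

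Each $\xi_i$ is an admissible factor, because two labels with unit vectors share a vehicle only if they are incompatible. Each $\phi_{ij}$ is a nonnegative combination of admissible factors, because Lemma 3 gives $P_{ij}\ge e_i$ whenever $x_{ij}$ is not the zero polynomial. The other coordinates are single variables or nonnegative constants. Lemma 2 now gives $\tilde{\mathbb E}[z^\beta f^2]\ge0$.

Equations (1a), (1c) and (1d) hold identically. Every route partitions the horizon, so (1b) becomes $\sum_uy_{j,u}=1$. This relation and the binary relations are among those in (4). Thus $\tilde{\mathbb E}$ is a pseudo-schedule of degree $J-1$.

Finally, the substitution gives
$$w-\bar w=\sum_jU_j\Big(\sum_{u\in S}y_{j,u}-1\Big),$$
whose multiples are annihilated by (4). Lemma 1(2) yields $D_r\ge\bar w$ whenever $r+2\le J-1$. ∎

An arbitrarily small difference between ratings can therefore raise the worst-case level from 0 to $J-2$.

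Jiang et al. also place a complementary slackness equation in their dual feasible set, which we read as $\omega(1,z^*)=0$. By (2), it forces $D=\mathrm{OPT}$. With that equation imposed, the pricing problem for the frame instance is infeasible at every level below $J-2$. In particular, CMP-RS can fail to return any prices at a station with three chargers.

### 4.3. A Constant Relative Gap

The gap proved in Theorem 2 is small relative to OPT. Indeed, with balanced weights, Theorem 1 bounds the relative gap at level $J-3$ by $1/(J-1)$. At a smaller level, still linear in $J$, it can be constant.

We use the following theorem (Grigoriev, 2001; Schoenebeck, 2008). There are constants $\Delta\in\mathbb N$ and $\tau>0$ such that, with probability tending to one, a system of $m=\Delta n$ random parity equations, each on three of $n$ Boolean variables, has two properties.

- No assignment satisfies more than $3m/4$ equations.
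- There is a linear functional $\mathcal L$ on functions on $\{0,1\}^n$ of degree at most $\tau n$, with $\mathcal L(1)=1$ and $\mathcal L(f^2)\ge0$ for $\deg f\le\tau n/2$. It satisfies $\mathcal L(\chi f)=0$ whenever $\chi$ is the indicator that a given equation fails and $\deg f\le\tau n-3$.

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that, for infinitely many $J$, some instance with $I=O(J^2)$, $T=O(J)$, capacities $G_j(t)\in\{1,2\}$ and a flat positive energy price satisfies*
$$D_r\ge(1+\epsilon_0)\,\mathrm{OPT}\qquad\text{for all }r\le\epsilon_0J\text{ and all weights.}$$

*Proof.* Form the graph of Feige et al. (1996). Its $J=4m$ vertices are the pairs consisting of an equation and a satisfying assignment of its three variables. Its edge set $E$ joins vertices that disagree on a variable. The expected number of pairs of equations sharing a variable is $O(n)$. By Markov's inequality, we can fix a system with both properties above and with $|E|=O(m)$. Every stable set then has at most $3m/4$ vertices.

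**The instance.** Create one charger per vertex. Create one *main vehicle* per edge and one per vertex, numbered $h=1,\dots,N$ with the edges first. The *list* of an edge vehicle consists of its two endpoints. The list of a vertex vehicle consists of that vertex.

Put $T=2N$. In slots $(2h-1,2h)$, charger $j$ has capacities $(2,1)$ if it is in the list of $h$, and $(1,2)$ otherwise. An edge vehicle $h$ has window $\{2h-1\}$ and request 2. A vertex vehicle $h$ has window $[2h-1]$ and request $3h-1$. Each main vehicle can thus be served exactly on the chargers in its list, where it needs the full capacity.

For each $(j,t)$, add a *filler* with window $\{t\}$ and request $G_j(t)$. Set $\pi=1/\sum_{j,t}G_j(t)$. Fillers have valuation $2\pi e_i$, and main vehicles have valuation $1+2\pi e_i$.

**The optimum.** A schedule serving $M$ main vehicles has welfare at most $M+\pi\sum_{j,t}p_j(t)\le M+1$. Any feasible placement of $M$ main vehicles reaches $M+1$ once its vacant slots receive their fillers. Hence every optimal schedule has $p^*=G$.

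Let $X$ be the set of vertices whose vehicles are served. Their chargers serve no edge vehicles, so the $e(X)$ edges inside $X$ are unserved. Deleting one endpoint of each such edge leaves a stable set, so $|X|-e(X)\le3m/4$. Therefore
$$\mathrm{OPT}\le|E|+3m/4+1.$$

**The pseudo-schedule.** For $\sigma\in\{0,1\}^n$, the vertices agreeing with $\sigma$ form a stable set $X(\sigma)$. Define a schedule $z(\sigma)$ as follows. Serve the vehicles of $X(\sigma)$. Serve each edge at its first endpoint, unless that endpoint is in $X(\sigma)$, in which case use the second. Give all vacant slots their fillers, and put $p=G$.

This schedule is feasible for every $\sigma$. Its welfare is $|E|+m+1$ minus the number of failed equations.

Each coordinate of $z(\sigma)$ is nonnegative and depends on at most six bits. It is therefore the square of a function of degree at most six. Consequently, any $z^\beta f^2$ of degree at most $r+2$ becomes the square of a function of degree at most $6(r+2)$.

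If $12(r+2)\le\tau n$, then $f\mapsto\mathcal L(f(z(\sigma)))$ is a pseudo-schedule satisfying Lemma 1(2) with $\bar w=|E|+m+1$. So $D_r\ge\mathrm{OPT}+m/4$. Since $\mathrm{OPT}=O(m)$ and $J=4\Delta n$, the theorem follows. ∎

## 5. Conclusion

With the normalization multiplier included and the weights chosen freely, the worst-case level that closes the duality gap for $J\ge2$ chargers is exactly $J-2$. Freezing the power schedule does not lower this level, and neither does restricting to constant, nearly equal ratings. The cone of CMP-RS suffices for two chargers and for identical chargers.

Two questions remain open: whether instances of polynomial size can require the full level $J-2$, and how large a duality gap can be tolerated before users gain from leaving their assigned chargers.

## Appendix A. Supporting Lemmas

### Proof of Lemma 1

**Part 1.** We first find a strictly feasible point. Put $H=z_0^2+\sum_k(a_k^\top z)^2$. The balanced form $s$ is a linear combination of $z_0$ and the $a_k^\top z$. By Cauchy–Schwarz, $\theta H-s^2$ is positive semidefinite for some $\theta>0$. Taking $\lambda=\delta=0$ and $\gamma=\Lambda_k=M\theta$ gives
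$$s^r\omega=Ms^r(\theta H-s^2)+s^r(Ms^2-z_0c^\top z).$$
The first term lies in $\mathcal P_{r+2}$. For large $M$, every coefficient of the second term is positive, so it lies in the interior of $\mathcal P_{r+2}$.

The value $D_r$ is finite, so conic duality applies. It gives a linear functional $L$, nonnegative on $\mathcal P_{r+2}$, such that $D-L(s^r\omega)=D_r$ for all multipliers. Comparing coefficients yields
$$L(s^rz_0^2)=1,\qquad L(s^rz_0a_k^\top z)=b_k,\qquad L(s^r(a_k^\top z)^2)=b_k^2,$$
$$L(s^rx_{ij}(z_0-x_{ij}))=0,\qquad c_0+L(s^rz_0c^\top z)=D_r.$$

With $\ell_k=a_k^\top z-b_kz_0$, it follows that $L(s^r\ell_k^2)=0$. Every monomial $g$ of degree $r$ has a positive coefficient in $s^r$, so $L(g\ell_k^2)=0$. The bilinear form $(f,f')\mapsto L(gff')$ on linear forms is positive semidefinite. Hence $L(g\ell_kf)=0$ for every linear form $f$. Thus $L$ annihilates all multiples of $\ell_k$, and $s$ may be replaced by $z_0$ inside $L$.

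Modulo the $\ell_k$, we have $z_0-x_{ij}=\xi_i+\sum_{j'\ne j}x_{ij'}$. So $L(g\,x_{ij}(z_0-x_{ij}))\ge0$ for every monomial $g$ of degree $r$. A combination of these numbers with positive coefficients is zero, so each is zero.

The functional $\tilde{\mathbb E}[f]=L(z_0^{r+2}f(z/z_0))$ is the required pseudo-schedule.

**Part 2.** Take feasible multipliers and set $z_0=1$. Multiplying (2) by $s^r$ gives
$$0\le\tilde{\mathbb E}[s^r\omega]=(D-\bar w)\,\tilde{\mathbb E}[s^r].$$
The polynomial $s^r$ has nonnegative coefficients and a positive constant term. Hence $\tilde{\mathbb E}[s^r]>0$, and $D\ge\bar w$. ∎

### A Mixing Estimate

The next lemma is the eigenvalue estimate of Bishnoi et al. (2020), in the form we need.

**Lemma 4.** *Let $(u,u')$ be a uniform pair of orthogonal unit vectors in a nondegenerate space $V$ of dimension $m\ge3$. If $\mathbb Ef(u)=0$, then*
$$\mathbb E\big[(\mathbb E[f(u)\mid u'])^2\big]\le\frac9q\,\mathbb E[f(u)^2].$$

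*Proof.* Replacing $f$ by its even part preserves the conditional mean and does not increase the norm. So assume $f(-u)=f(u)$. For $a\in V$, put $F(a)=\sum_{u\in S,\,u\perp a}f(u)$.

Two unit vectors have $q^{m-1}$ common orthogonal vectors if they agree up to sign, and $q^{m-2}$ otherwise. Since $\sum_uf(u)=0$,
$$\sum_{a\in V}F(a)^2=2(q-1)q^{m-2}\sum_{u\in S}f(u)^2.$$
The line through a unit vector has $q-1$ nonzero points, on which $F$ is constant. Exactly two of them are unit vectors. Therefore $\sum_{a\in S}F(a)^2\le4q^{m-2}\sum_uf(u)^2$.

The conditional mean is $F(u')$ divided by the number of unit vectors orthogonal to $u'$. By (3), that number is at least $(q-1)q^{m-3}$. The claim follows from
$$\frac{4q^{m-2}}{(q-1)^2q^{2m-6}}\le\frac{4q}{(q-1)^2}\le\frac9q.\qquad∎$$

### Proof of Lemma 2

We use induction on $n$. The case $n=1$ involves only constants.

**Step 1: Removing factors that are variables.** Suppose $y_{j,u}$ is one of the factors of $g$. For any $h$ of degree at most $n-2$, conditioning on $u_j=u$ gives
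$$\tilde{\mathbb E}_V[y_{j,u}h]=|S|^{-1}\,\tilde{\mathbb E}_{u^\perp}[h'].$$
Here $h'$ is obtained by setting $y_{j,u}=1$ and setting the variables of all labels incompatible with $(j,u)$ to zero. Each remaining factor of $g$ becomes zero or an admissible factor for $u^\perp$. The induction hypothesis then applies.

We may therefore assume that every factor is $1$, $1-y_a$ or $1-y_a-y_{a'}$. Call the labels occurring in these factors *marked*. Call a frame *unmarked* if none of its labels is marked.

**Step 2: Decomposing $f$.** For polynomials of degree at most $k$, write $h\sim h'$ if $\tilde{\mathbb E}_V[g(h-h')h'']=0$ for every $h''$ of degree at most $k$. Replacing $f$ by an equivalent polynomial does not change $\tilde{\mathbb E}_V[gf^2]$.

Let $|A|\le k$. We claim that $h\sim0$ if $h$ involves only indices in $A$ and vanishes on all unmarked frames on $A$. Each monomial of $gh''$, together with $A$, involves at most $b+2k\le n-1$ indices. So $\tilde{\mathbb E}_V[ghh'']$ depends only on the values of $h$ on frames on $A$. We may thus replace $h$ by a combination of monomials $\prod_{j\in A}y_{j,u_j}$, each containing a marked variable $y_a$. The product of $y_a$ with a factor of $g$ in which it occurs is a combination of the quadratics in (4). This proves the claim.

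Let $\mathcal H_A\subseteq L^2(\mu_A)$ consist of the functions supported on unmarked frames. Identify each with its expansion in the monomials $\prod_{j\in A}y_{j,u_j}$. By the claim, $f$ is equivalent to a sum of elements of the spaces $\mathcal H_A$ with $|A|\le k$.

For $j\in A$ and $h\in\mathcal H_{A\setminus\{j\}}$, the function $h\cdot\mathbf 1[(j,u_j)\text{ is not marked}]$ belongs to $\mathcal H_A$ and is equivalent to $h$. Working downward in $|A|$, subtract from each component its orthogonal projection onto the span of these functions. Then replace that projection by the equivalent functions on smaller sets. We obtain
$$f\sim\sum_{|A|\le k}f_A,\qquad f_A\in\mathcal H_A,\qquad\mathbb E[f_A\mid u_{A\setminus\{j\}}]=0\quad(j\in A).\tag{6}$$
The last equality follows from the orthogonality, because $f_A$ is supported on unmarked frames.

**Step 3: The components are nearly orthogonal.** Let $A\ne B$ have size at most $k$. By symmetry, assume there is $j\in A\setminus B$. Write $B\setminus A=\{j_1,\dots,j_l\}$. Under $\mu_{A\cup B}$, consider the martingale
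$$M_i=\mathbb E[f_A\mid u_{A\setminus\{j\}},u_{j_1},\dots,u_{j_i}],\qquad0\le i\le l.$$
By (6), $M_0=0$.

Before step $i$, at most $|A\cup B|-2\le n-3$ vectors have been revealed. Conditional on them, $(u_j,u_{j_i})$ is a uniform orthogonal pair in a space of dimension at least 3, and $f_A$ depends only on $u_j$. Lemma 4, applied to $f_A-M_{i-1}$, gives
$$\mathbb E(M_i-M_{i-1})^2\le\frac9q\|f_A\|^2.$$
The increments are orthogonal, and $f_B$ is determined by the vectors revealed at the end. Hence
$$|\mathbb E[f_Af_B]|=|\mathbb E[M_lf_B]|\le3\sqrt{J/q}\,\|f_A\|\|f_B\|.\tag{7}$$

**Step 4: The effect of $g$.** Expand $g$ as 1 plus fewer than $3^J$ signed nonconstant monomials in marked variables. Let $g'$ be one of these monomials, and let $y_{j,u}$ divide it. For any $A,B$ of size at most $k$, the product $g'f_Af_B$ involves at most $n-1$ indices. Its value under $\tilde{\mathbb E}_V$ is therefore a true expectation.

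If $j\in A\cup B$, the product vanishes on every frame, since $(j,u)$ is marked. Otherwise, conditional on $u_{A\cup B}$, the event $u_j=u$ has probability at most $1/(q-1)$. In both cases,
$$|\tilde{\mathbb E}_V[g'f_Af_B]|\le\frac{\|f_A\|\|f_B\|}{q-1}.$$

Put $\theta=3\sqrt{J/q}+3^J/(q-1)$. There are at most $2^J$ sets $A$, so the last bound and (7) give
$$\tilde{\mathbb E}_V[gf^2]\ge\sum_A\|f_A\|^2-\theta\Big(\sum_A\|f_A\|\Big)^2\ge(1-2^J\theta)\sum_A\|f_A\|^2.$$
Since $q>36^J$ and $J\ge3$, we have $2^J\theta\le3\sqrt J\,3^{-J}+6^{-J}<1$. ∎

### Proof of Lemma 3

**One charger.** Charger $j$ cannot serve a private vehicle of class $j'>j$, because $G_{j'}-\eta/2>G_j$. Suppose it serves private vehicles with classes $j_a\le j$ and spans $l_a$. Their windows are disjoint, so $\sum_al_a\le C+1$. They cover $\sum_a(l_a-1)$ of the $C$ slots that belong to shared vehicles. The nominal value served on charger $j$ is therefore at most
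$$\sum_a\big((j_a+1)l_a-1\big)+C-\sum_a(l_a-1)=C+\sum_aj_al_a\le U_j.$$

Equality requires that all these private vehicles have class $j$, that their spans sum to $C+1$, and that the shared vehicle between each consecutive pair is served. A conflict contains at most one label of charger $j$. Consecutive private vehicles then belong to the same label, so the charger serves exactly one route $R(j,u)$.

**The optimal schedule.** Routes of conflicting labels share a vehicle. Hence the only assignment with nominal value $U$ serves $R(j,\star)$ on every charger $j$. This assignment is feasible. Any schedule has energy cost at most $1/4$, so its welfare is at least $U-3/4$. Nominal values are integers, so every other assignment has welfare at most $U-1$.

The optimal assignment is thus unique. Since $\pi>0$, its power profile is also unique: $p_j^*(t)=1$ in the slots of the shared vehicles of $R(j,\star)$, and $p_j^*(t)=G_j$ elsewhere.

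**Availability of the other routes.** We have $p_j^*(t)\ge1$ in every slot, which suffices for shared vehicles. A private vehicle of $(j,u)$ with $u\in S$ and span $l$ has a window $W$ of $2Jl-1$ slots. In at most $l-1$ of them, $p_j^*$ is below $G_j$, each time by at most $J\eta$. Since
$$(l-1)J\eta\le\frac\eta2(2Jl-1),$$
the energy available in $W$ is at least $(G_j-\eta/2)|W|$, which is the vehicle's request. ∎

## Appendix B. The Dual with γ = 0

**Proof of Proposition 1.** If $\gamma=0$, then $\Omega_{00}=0$. Copositivity then forces both the row of $\Omega$ indexed by $z_0$ and the diagonal of $\Omega$ to be nonnegative.

Let $x$ be feasible for the linear program. Since $x_{ij}\le1$, we have $e_ix_{ij}\le e_i\sqrt{x_{ij}}\le P_{ij}$. So $x$ extends to a vector $z\ge0$ satisfying all the equations of the reduced problem.

Let $Z$ be the diagonal matrix whose entries for $x_{ij}$, $\psi_{jt}$ and $\xi_i$ are the values of those variables, and whose entry for $\phi_{ij}$ is $P_{ij}^2-e_i^2x_{ij}$. Its entries are nonnegative, and $a_k^\top Za_k=b_k^2$ for all $k$. Consequently,
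$$0\le\Big\langle\Omega,\begin{pmatrix}1&z^\top\\ z&Z\end{pmatrix}\Big\rangle=D-w(z).$$
The COP, and hence every level, has value at least that of the linear program.

Conversely, let $\Lambda\ge0$ be an optimal dual solution of the linear program. Set $\lambda=0$ and $\delta_{ij}=v_i$. Then $D$ equals the value of the linear program, and
$$\omega=\sum_k\Lambda_k(a_k^\top z)^2-\sum_{i,j}v_ix_{ij}^2.$$
All rows $a_k$ of the reduced problem are nonnegative. The coefficient of $x_{ij}^2$ is nonnegative by dual feasibility. So $\omega$ has nonnegative coefficients and is feasible at every level. ∎
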